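\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Maximal covering with interconnected facilities]{Pure integer formulations for continuous maximal covering with interconnected facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper revisits the result of Blanco and G\'azquez that eliminates the coordinates of the facilities from the continuous maximal covering location problem with interconnected facilities. That result is false as stated, already for three facilities in the plane, so it cannot be proved at full strength. We show that it holds exactly when the graph of facilities is a disjoint union of stars, and prove it there in a few lines. For arbitrary graphs, norms and dimensions, one application of Helly's theorem gives a corrected pure integer formulation. With $n$ demand points in the plane and a fixed number $p$ of facilities, $O(n^{p+1})$ inequalities suffice. We prove that this order is optimal among exact formulations in the original binary variables.
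\end{abstract}

\maketitle

\section{Introduction}

Maximal covering location, introduced by Church and ReVelle \cite{CR74}, asks where to open $p$ facilities so that as much demand as possible lies within their reach. The sites may come from a finite list or, as in \cite{Ch84}, from the whole plane. When the facilities must also communicate, some pairs of them have to stay within a given distance. Cherkesly, Landete and Laporte \cite{CLL19} studied this requirement in the discrete setting. Blanco and G\'azquez \cite{BG} introduced the continuous model, the Maximal Covering Location Problem with Interconnected Facilities (MCLPIF).

The main result of \cite{BG} removes the continuous variables from this model in two stages. Theorem~6 there asserts that suitable positions exist whenever each facility passes a test involving only itself and its neighbors. Theorem~11 turns this test into a polynomial list of linear inequalities for the planar problem. Our numbering and comments refer to the arXiv version of that paper; we have not compared it with the journal text.

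Several other lines of work are related. Francis, Lowe and Ratliff \cite{FLR78} characterized the consistency of distance constraints on tree networks and for Tchebyshev distances. Tests between neighboring variables are classical in constraint satisfaction, where they are propagated along the graph \cite{Fr82}. The sets tested in \cite{BG} also resemble the balanced refinements of Shvartsman \cite{Sh21}. Helly's theorem has been used to linearize covering problems without links, see \cite{BG22}. Finally, replacing continuous variables by inequalities that forbid minimal infeasible subsystems is the idea of the combinatorial Benders' cuts of Codato and Fischetti \cite{CF06}, which we borrow.

Our aim was a simpler proof of the result of \cite{BG}, but both of its stages are false in general: the integer program can have a larger optimal value than the MCLPIF. We prove the following instead.
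\begin{itemize}
\item For every graph, norm and dimension, the continuous variables can be eliminated by a different list of inequalities, of polynomial length when $p$ and the dimension are fixed (Theorem~\ref{th:main} and Corollary~\ref{cor:ip}). The proof uses Helly's theorem once and needs no Minkowski sums.
\item The test and the inequalities of \cite{BG} describe the feasible solutions of every instance if and only if the graph is a disjoint union of stars (Theorem~\ref{th:star}).
\item In general, no list of inequalities in the same variables can be both exact and of length polynomial in $n$ and $p$ (Theorem~\ref{th:lower}). Here we use the hiding set argument of Kaibel and Weltge \cite{KW15}, which extends an idea of Jeroslow \cite{Je75}.
\end{itemize}

Section~\ref{sec:2} contains the model, the statements of \cite{BG} and the counterexamples. Section~\ref{sec:3} proves the corrected statements, Section~\ref{sec:4} determines how many inequalities are needed, and Section~\ref{sec:5} concludes.

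\section{Maximal Covering with Interconnected Facilities}\label{sec:2}

We first set up the model. Let $N=\{1,\dots,n\}$ and $P=\{1,\dots,p\}$. Fix a norm on $\R^d$ and write $\B_\rho(a)$ for the closed ball of radius $\rho$ about $a$. Demand point $a_i\in\R^d$, $i\in N$, has a weight $\omega_i>0$ and a radius $R_i\ge0$, and we put $B_i=\B_{R_i}(a_i)$. Links have length at most $r\geq 0$.

The binary variable $z_{ij}$ allocates point $i$ to facility $j$. For $j\neq k$, the binary variable $x_{jk}=x_{kj}$ links facilities $j$ and $k$. A set $\mathcal S$, given by linear constraints, specifies the admissible graphs $x$. In the main cases of \cite{BG} it is a single graph: Complete, Cycle, Line, Star, Ring-Star or Matching. The MCLPIF is
\begin{align}
\max\ & \sum_{i\in N}\sum_{j\in P}\omega_i z_{ij}\nonumber\\
\text{s.t. } & \sum_{j\in P}z_{ij}\le1\ \ \forall i\in N,\qquad x\in\mathcal S,\qquad z,x\text{ binary},\label{base}\\
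& X_j\in B_i\quad\text{if }z_{ij}=1,\tag{Cov}\label{cov}\\
& \|X_j-X_k\|\le r\quad\text{if }x_{jk}=1,\tag{Link}\label{link}
\end{align}
where $X_1,\dots,X_p\in\R^d$. A binary pair $(z,x)$ is \emph{realizable} if some placement $X=(X_1,\dots,X_p)$ satisfies \eqref{cov} and \eqref{link}. It is \emph{feasible} if it also satisfies \eqref{base}. Parts of \cite{BG} add to \eqref{base} the requirement that every facility serve a point. All our results hold with or without it.

The only outside result that we use is the following.

\medskip
\noindent\textbf{Helly's theorem} \cite{He23}. \emph{A finite family of convex sets in $\R^D$ has a common point if each subfamily of at most $D+1$ sets has one.}

\subsection{The Local Conditions}

Given $(z,x)$, let $C_j=\{i:z_{ij}=1\}$ and $K_j=\{k:x_{jk}=1\}$, and put
\[
L_j=\bigcap_{i\in C_j}B_i,\qquad
\M_j=L_j\cap\bigcap_{k\in K_j}\big(L_k\oplus\B_r(0)\big).
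\]
Here $\oplus$ is Minkowski addition, and an intersection over no indices is $\R^d$. Theorem~6 of \cite{BG} states, for nonempty disjoint sets $C_j$, that $(z,x)$ is realizable if and only if every $\M_j$ is nonempty.

To state Theorem~11 briefly, define two kinds of \emph{blocks} at facility $j$:
\begin{itemize}
\item $\{z_{ij}\}$, whose \emph{region} is $B_i$;
\item $\{x_{jk},z_{ik},z_{i'k}\}$, with $k\ne j$ and possibly $i=i'$, whose \emph{region} is $\OO_{ii'}=(B_i\cap B_{i'})\oplus\B_r(0)$.
\end{itemize}
All regions are convex. Whenever $T$ is the union of at most three blocks at one facility whose regions have no common point, impose
\begin{equation}\tag{Int}\label{int}
\sum_{v\in T}v\le|T|-1.
\end{equation}
The families $({\rm Int}_1)$--$({\rm Int}_7)$ of \cite{BG} list these conditions according to the kinds of blocks involved, leaving out redundant ones. Theorem~11 states that, in the Euclidean plane, the MCLPIF can be solved by replacing \eqref{cov} and \eqref{link} with \eqref{int}.

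Call a region \emph{active} at $j$ if it belongs to a block at $j$ whose variables all equal one. Then \eqref{int} says that any three or fewer regions active at the same facility meet. A realizing placement has $X_j\in\M_j$, and every region active at $j$ contains $\M_j$. Hence
\begin{equation}\label{chain}
(z,x)\text{ is realizable}\ \Longrightarrow\ \M_j\neq\emptyset\ \ \forall j\in P\ \Longrightarrow\ (z,x)\text{ satisfies \eqref{int}}.
\end{equation}

\subsection{Two Counterexamples}

Both examples lie in the Euclidean plane and have $n=p$, unit weights and the allocation $C_j=\{j\}$.

\begin{example}\label{ex:line}
Take the Line $1$--$2$--$3$--$4$, with $a_i=(i,0)$, $R_1=R_4=0$, $R_2=R_3=2$ and $r=1/2$. Both $B_2$ and $B_3$ contain $a_1$ and $a_4$, so $a_1\in\M_1\cap\M_2$ and $a_4\in\M_3\cap\M_4$. By \eqref{chain}, the integer program of \cite{BG} has value $4$. But covering $a_1$ and $a_4$ requires two facilities at distance $3$, whereas the links keep any two facilities within distance $3/2$. No solution of the MCLPIF has value $4$.
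\end{example}

\begin{example}\label{ex:edge}
Take any graph with an edge $k\ell$ whose two ends have degree at least two. Let
\[
r=R_k=R_\ell=5,\qquad a_k=(8,6),\qquad a_\ell=(8,-6),
\]
and let $B_j=\{0\}$ for every other $j$. The disks $B_k$ and $B_\ell$ meet $\B_5(0)$ only at $b_k=(4,3)$ and $b_\ell=(4,-3)$, respectively. In particular, $0\in\M_j$ for $j\ne k,\ell$. Moreover $b_k\in\M_k$ and $b_\ell\in\M_\ell$, because
\[
\|b_k-a_\ell\|=\|b_\ell-a_k\|=\sqrt{97}<10.
\]
The allocation therefore satisfies \eqref{int}. It serves all the points, so it is optimal for the integer program.

However, each of $k$ and $\ell$ has a neighbor that must be placed at $0$. This forces $X_k=b_k$ and $X_\ell=b_\ell$, which are at distance $6>r$. So the allocation is not realizable. On the Complete graph with $p\ge3$, no other allocation serves all the points either, since one facility would be at $0$ and two others at $b_k$ and $b_\ell$.
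\end{example}

Zero radii and repeated points are inessential. If each disk is replaced by a slightly larger disk containing it, the sets $\M_j$ stay nonempty, and the obstructions persist by compactness.

The gap in the proof of \cite[Theorem~6]{BG} is an exchange of quantifiers. The condition $\M_j\ne\emptyset$ provides positions for $j$ and its neighbors, but the positions provided for different values of $j$ need not agree.

\section{Integer Programming Formulations for the MCLPIF}\label{sec:3}

In this section we give a formulation valid for all graphs, and then identify the graphs for which the one in \cite{BG} is exact.

\subsection{Arbitrary Graphs}

We apply Helly's theorem to whole placements. Each binary variable stands for a convex condition on $X\in\R^{dp}$: the variable $z_{ij}$ for $X_j\in B_i$, and $x_{jk}$ for $\|X_j-X_k\|\le r$. A \emph{conflict} is an inclusion-minimal set of variables whose conditions cannot hold together.

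\begin{theorem}\label{th:main}
For any norm on $\R^d$, a binary pair $(z,x)$ is realizable if and only if
\begin{equation}\tag{Conf}\label{conf}
\sum_{v\in T}v\le|T|-1\qquad\text{for every conflict }T.
\end{equation}
A conflict has at most $dp+1$ variables, of which at most $(d-1)p+2$ are $z$-variables.
\end{theorem}

\begin{proof}
A pair fails to be realizable exactly when its variables of value one include a conflict, that is, when it violates \eqref{conf}.

Let the conflict $T$ involve $q\le p$ facilities. Its conditions define convex subsets of $\R^{dq}$, so Helly's theorem and minimality give $|T|\le dq+1$. The links in $T$ connect these $q$ facilities. Otherwise $T$ would split into two proper subsets involving disjoint sets of facilities, and placements for the two subsets would combine into one for $T$. Thus $T$ contains at least $q-1$ links, and at most $dq+1-(q-1)\le(d-1)p+2$ other variables.
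\end{proof}

\begin{cor}\label{cor:ip}
Replacing \eqref{cov} and \eqref{link} with \eqref{conf} gives a pure integer linear program with the same feasible and optimal pairs as the MCLPIF. For fixed $d$ and $p$, it can be written with $O(n^{(d-1)p+1})$ inequalities besides \eqref{base}.
\end{cor}

\begin{proof}
The objective does not involve $X$, so Theorem~\ref{th:main} gives the first assertion.

For the second, note that every conflict contains a $z$-variable, since links alone are satisfied by placing all facilities at one point. For a set $U$ of variables, let $E(U)$ consist of the $z$-variables $e\notin U$ such that $U\cup\{e\}$ is a conflict. Whenever $E(U)\ne\emptyset$, impose
\[
\sum_{e\in E(U)}e\ \le\ |E(U)|\sum_{v\in U}(1-v).
\]
A binary pair violates this inequality exactly when all the variables in one of the conflicts $U\cup\{e\}$ equal one. So these inequalities can replace \eqref{conf}. Each such $U$ has at most $(d-1)p+1$ $z$-variables, which leaves at most $2^{p(p-1)/2}(np+1)^{(d-1)p+1}$ choices.
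\end{proof}

Deciding whether a set of at most $dp+1$ variables is a conflict takes at most $dp+2$ convex feasibility problems, each with at most $dp+1$ constraints.

\subsection{Star Forests}

A graph is a \emph{star forest} if each component has a vertex, its \emph{center}, that lies on all the edges of the component. Isolated vertices are allowed. The Star and Matching structures are of this kind.

\begin{theorem}\label{th:star}
Let $x$ be a star forest. For any norm and any binary $z$:
\begin{enumerate}
\item[(i)] $(z,x)$ is realizable if and only if every $\M_j$ is nonempty;
\item[(ii)] when $d=2$, $(z,x)$ is realizable if and only if it satisfies \eqref{int}.
\end{enumerate}
For every other graph, both equivalences fail on some instance in the Euclidean plane.
\end{theorem}

\begin{proof}
Necessity is \eqref{chain}. For sufficiency, the components can be placed separately, so consider one with center $j$ and leaves $k\in K_j$.

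(i) Take $X_j\in\M_j$. By the definition of $\M_j$, we have $X_j\in L_j$, and each leaf $k$ has a point $X_k\in L_k$ within distance $r$ of $X_j$.

(ii) By \eqref{int} and Helly's theorem, some point $X_j$ lies in all the regions active at $j$. In particular, $X_j\in L_j$. For a leaf $k$, consider the family consisting of $\B_r(X_j)$ and the balls $B_i$ with $i\in C_k$. Any three of these $B_i$ meet, by \eqref{int} at $k$. Also $\B_r(X_j)$ meets $B_i\cap B_{i'}$ for all $i,i'\in C_k$, because $X_j\in\OO_{ii'}$. Helly's theorem gives a point $X_k\in L_k\cap\B_r(X_j)$.

For the last assertion, suppose that every edge of a graph has an end of degree one. Then a vertex of degree at least two has only leaves as neighbors, and a component without such a vertex has at most one edge. So the graph is a star forest. Every other graph is covered by Example~\ref{ex:edge}.
\end{proof}

Both uses of Helly's theorem in (ii) have counterparts in \cite[Lemma~8 and Theorem~9]{BG}. Here they produce the positions directly, so the identity for Minkowski sums of intersections, the intermediate exponential formulation and the division into seven cases are not needed.

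\section{Size of the Formulations}\label{sec:4}

The formulation of \cite{BG} has polynomially many inequalities in both $n$ and $p$, while Corollary~\ref{cor:ip} gives $O(n^{p+1})$ in the plane. We now show that this loss is unavoidable, even for the Line with equal coverage radii. Distances in this section are Euclidean.

Let $p\ge2$ and write $X_j=(\alpha_j,\beta_j)$. Call $X$ a \emph{chain} if $\|X_{j+1}-X_j\|\le\sqrt2$ for $1\le j<p$. Consider $p+2$ conditions, numbered by $t$:
\[
\begin{array}{ll}
t\in P: & \beta_t<0\text{ if $t$ is odd},\quad \beta_t>1\text{ if $t$ is even};\\
t=p+1: & \alpha_1<1;\\
t=p+2: & \alpha_p>p.
\end{array}
\]
Condition $t$ confines one facility, denoted by $j(t)$, to an open half-plane $H_t$.

\begin{lem}\label{lem:zigzag}
No chain satisfies all $p+2$ conditions. For each $t$, some chain $Y^t$ satisfies all the conditions other than $t$.
\end{lem}

\begin{proof}
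The first $p$ conditions give $|\beta_{j+1}-\beta_j|>1$, so a chain has $|\alpha_{j+1}-\alpha_j|<1$ for all $j<p$. Hence $\alpha_p-\alpha_1<p-1$, which contradicts the last two conditions.

To construct $Y^t$, start with the heights $\beta_j=-\varepsilon$ for odd $j$ and $\beta_j=1+\varepsilon$ for even $j$. For $t=p+1$, let all $\alpha_j=p+1$. For $t=p+2$, let all $\alpha_j=0$. For $t\in P$, change $\beta_t$ to $1/2$ and put $\alpha_1=1-\frac1{4p}$. In this last case, let $\alpha_{j+1}-\alpha_j$ equal $5/4$ on one link incident with $t$, and $1-\frac1{4p}$ on the other $p-2$ links. Then $\alpha_p=p+\frac1{4p}$.

In every case the required conditions hold for all $\varepsilon>0$. At $\varepsilon=0$ all squared link lengths are less than $2$: the link with horizontal step $5/4$ has squared length $29/16$, and every other link has horizontal step less than $1$ and vertical step at most $1$. So $Y^t$ is a chain for small $\varepsilon>0$.
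\end{proof}

\begin{theorem}\label{th:lower}
Let $p\ge2$ and $m\ge1$. There is a planar instance on the Line with $p$ facilities and $n=m(p+2)+p$ distinct demand points, all of the same radius, with the following property. Every system of linear inequalities in $(z,x)$ whose binary solutions are exactly the feasible pairs has at least $m^{p+1}$ inequalities.
\end{theorem}

\begin{proof}
Let $r=\sqrt2$ and fix $x$ to be the Line. For all large $R$, a finite subset of an open half-plane lies in the interior of a disk of radius $R$ contained in that half-plane. Take one large $R$ and use small translations to choose, for each $t$, a \emph{group} of $m$ disks of radius $R$ that lie in $H_t$ and contain the points $Y^s_{j(t)}$ for all $s\ne t$. Add $p$ extra disks of radius $R$, each containing every point of every $Y^s$. All the centers can be taken distinct, and they are the demand points.

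Consider allocations that give the $j$-th extra point to facility $j$ and, for each $t$, give some subset of group $t$ to facility $j(t)$, leaving the remaining points unallocated. Such an allocation is feasible if and only if some group is unused. Indeed, if group $t$ is unused, then $Y^t$ realizes it. If all groups are used, a realization would be a chain satisfying all $p+2$ conditions, contrary to Lemma~\ref{lem:zigzag}.

Number each group from $1$ to $m$. For a word $c\in\{1,\dots,m\}^{p+2}$, let $z^c$ be the allocation of this type that uses just point $c_t$ from each group $t$. It is infeasible. Keep the $m^{p+1}$ words whose sum is divisible by $m$. Any two of them, $c\ne c'$, differ in at least two positions, say $s$ and $t$. Transfer point $c_s$ of group $s$ from $z^c$ to $z^{c'}$, and point $c'_t$ of group $t$ from $z^{c'}$ to $z^c$. The resulting allocations $u$ and $u'$ are binary and leave groups $s$ and $t$ unused, respectively. So both are feasible, and
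\[
z^c+z^{c'}=u+u'.
\]
A linear inequality satisfied by $(u,x)$ and $(u',x)$ therefore cannot be violated by both $(z^c,x)$ and $(z^{c'},x)$. Each of the $m^{p+1}$ infeasible pairs needs its own inequality.
\end{proof}

For fixed $p$ the bound has order $n^{p+1}$, matching Corollary~\ref{cor:ip}. For $m=2$ it gives $2^{p+1}$ inequalities with only $n=3p+4$ points, which excludes any bound polynomial in $n$ and $p$.

\section{Conclusions}\label{sec:5}

The coordinates of the facilities can be eliminated from the MCLPIF for every graph, norm and dimension, by applying Helly's theorem to all the coordinates together. The local conditions of \cite{BG} achieve this exactly for star forests. For other graphs they give a relaxation, and for the Line every exact formulation in the same variables needs exponentially many inequalities in the worst case.

The counterexamples do not affect the branch-and-cut methods described in \cite[Section~4]{BG}. Those methods start from valid inequalities and check each candidate against the full convex system. Our lower bound does not apply to formulations with auxiliary variables, and we leave open how small an exact linear formulation of that kind can be for Euclidean distances.

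\end{document}
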